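\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\rd}{\mathrm{rd}}
\newcommand{\dist}{\mathrm{dist}}

\title{An optimal error bound for the multilinear Nystr\"om algorithm\\ in exact and floating point arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multilinear Nystr\"om method (MLN) computes a Tucker approximation of a tensor of order $d$ from one pass of two-sided sketches. Bucci and Robol bounded its error by $((1+\tau)^d-1)\rho\varepsilon$, where $\varepsilon$ is the best approximation error and $\rho,\tau\ge1$ measure the quality of the sketches. We determine the best possible function of $\tau$ in this bound for $d\ge3$. It equals $\sqrt d$ at $\tau=1$, it grows like $\tau^d$ for $\tau>1$, and no algorithm using the same sketches has a smaller one.

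We then show that the same bound holds in floating point arithmetic, up to an additive multiple of the unit roundoff that does not involve the conditioning of the matrices being inverted. For the stabilized method this is a deterministic result. For Gaussian sketches we also prove it for the plain method, with no truncation or shift, for every nonzero tensor, provided that the unit roundoff is small enough and the inexpensive recovery phase uses a higher precision than the sketching. The reason is that ordinary rounding to nearest regularizes the sketches.
\end{abstract}

\section{Introduction}

The number of entries of a tensor grows exponentially with its order $d$, so large tensors are usually handled in compressed form. For moderate $d$ a common choice is the Tucker format, which stores a small core and one factor matrix per mode. The higher-order SVD (HOSVD) \cite{hosvd} finds a Tucker approximation within a factor $\sqrt d$ of the best one, and this factor is tight \cite{FG}.

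Randomization makes such approximations cheaper. For a matrix $A$, the range finder of Halko, Martinsson, and Tropp \cite{HMT} projects $A$ orthogonally onto the range of a sketch $AX$, which takes two passes over the data. The generalized Nystr\"om method (GN) \cite{CW,TYUC,Nak} uses a second sketch to form $AX(Y^TAX)^\dagger Y^TA$ in one pass. Its expected error for Gaussian sketches is now sharply understood \cite{EW}.

Less is known about GN in finite precision, where the matrix $Y^TAX$ is often numerically singular. Nakatsukasa \cite{Nak} proved stability when its small singular values are discarded. He observed that the plain method, an unpivoted QR factorization followed by triangular solves, usually works equally well, but did not obtain a guarantee for it. Other implementations use an orthonormal or sketch-orthonormal basis of $AX$ \cite{TYUC,dD}.

Bucci and Robol \cite{BR} extended GN to the Tucker format under the name multilinear Nystr\"om (MLN). Their main accuracy result is deterministic. If $\A$ is within $\varepsilon$ of a tensor of the target multilinear rank, then the MLN approximant $\widehat\A$ satisfies
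\begin{equation}\label{eq:old}
\|\A-\widehat\A\|_F\le\big((1+\tau)^d-1\big)\rho\,\varepsilon ,
\end{equation}
where $\rho,\tau\ge1$ depend on the sketches and are recalled below. For the variant with truncated pseudoinverses (SMLN) they prove a floating point bound of the same shape. In it, $\tau$ is replaced by a quantity involving the norms of the computed factors, and the sketches are assumed to be Gaussian and computed exactly. Plain MLN is left without a stability guarantee.

The same approximant appears in the work of Sun et al.\ \cite{Sun}, who study its expected error for Gaussian sketches. Haselby et al.\ \cite{Has} obtain a factor $O(\sqrt d)$ for a closely related method under Johnson--Lindenstrauss assumptions, with sketch sizes that grow with $d$. Sequential and tree tensor network versions of MLN are analyzed in \cite{BH,BV}. These results concern exact arithmetic, and to our knowledge none identifies the best constant in \eqref{eq:old}.

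We improve the analysis in three steps. First, we replace \eqref{eq:old} by
\begin{equation}\label{eq:new}
\|\A-\widehat\A\|_F\le\kappa_d(\tau)\,\rho\,\varepsilon ,
\end{equation}
where $\kappa_d(\tau)\le\sqrt d\,\tau^d$ is determined by an explicit equation (Theorem~\ref{thm:accuracy}). For fixed $\tau>1$ the gain is of order $(1+1/\tau)^d$. When $\tau^2\le1+1/d$, a factor of at least $2^d-1$ becomes at most $\sqrt{ed}$. For $d\ge3$ the constant is optimal among all algorithms that use the same sketches (Theorem~\ref{thm:optimal}).

Second, we prove that SMLN is forward stable (Theorem~\ref{thm:forward}). With all rounding errors included, the computed tensor is within $O(u)\|\A\|_F$ of the exact, untruncated approximant $\widehat\A$, where $u$ is the unit roundoff. The constant does not involve the condition numbers of the matrices that are inverted. Thus \eqref{eq:new}, like any other error bound in exact arithmetic, holds for the computed tensor with its leading constant unchanged.

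Third, we remove the truncation (Theorem~\ref{thm:plain}). Suppose that Gaussian sketches are computed in precision $u$ and that the recovery phase, which does not access the tensor, runs in precision $u^2$. Low precision sketching of this kind was studied for the shifted positive semidefinite Nystr\"om method in \cite{CD}. We show that, for small enough $u$, plain MLN is then forward stable with high probability for every nonzero tensor, even one whose rank is smaller than the target rank. The same holds for plain GN.

The idea that roundoff might itself do the work of the truncation appears as a heuristic in \cite[Section 4]{Nak}. Regularization has been proved for added noise \cite{SST,MNTW} and for stochastic rounding \cite{Dex,MYD}, where the perturbations are independent by construction. Here the rounding is deterministic, and we make no probabilistic assumption on the rounding errors.

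\section{Preliminaries and notation}

Tensors have size $n_1\times\dots\times n_d$ with $d\ge2$ and $n_k\ge2$, and $N=n_1\cdots n_d$. The mode-$k$ matricization of $\A$ is $\A_k\in\R^{n_k\times N/n_k}$, and the mode-$k$ product is defined by $(\A\times_kB)_k=B\A_k$. Products along different modes commute, and we abbreviate $\A\times_1B_1\cdots\times_dB_d$ to $\A\times_{k=1}^dB_k$. As in \cite{BR}, $\mathcal T_\varepsilon(r_1,\dots,r_d)$ is the set of tensors within Frobenius distance $\varepsilon$ of a tensor whose $k$th matricization has rank at most $r_k$ for every $k$.

We write $[M]_i$ for the $i$th row of $M$ and $\sigma_i(M)$ for its $i$th largest singular value. The truncated pseudoinverse $M_\theta^\dagger$ inverts only the singular values larger than $\theta$, so $M_0^\dagger=M^\dagger$. If $Q$ has orthonormal columns, $Q_\perp$ completes it to an orthogonal matrix. The letter $c$ denotes positive absolute constants, which may differ between occurrences.

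Let $\F$ be the set of binary floating point numbers with unit roundoff $u$. We ignore overflow and underflow, and $\fl$ rounds to nearest, with ties to even. For a power of two $\Delta$, let $\rd_\Delta(z)$ be the multiple of $\Delta$ nearest to $z$, with ties going to the even multiple. A \emph{binade} is an interval $[2^j,2^{j+1})$ or its negative. On a binade,
\begin{equation}\label{eq:binade}
\fl(z)=\rd_\Delta(z)\quad\text{with }\Delta=2^{j+1}u,\qquad u|z|<\Delta\le2u|z| .
\end{equation}

Each entry of a matrix product is computed as an inner product, whose terms are added along an arbitrary binary tree fixed in advance. Every sum is rounded. Every product is rounded too, unless it is part of a fused multiply-add. For vectors $x,y$ of length $n\le1/(2u)$, the error in each partial sum is at most $2nu\|x\|_2\|y\|_2$ \cite[Section 3.1]{Hig}. A \emph{rounded Gaussian} matrix is $\fl(G)$, where $G$ has independent standard normal entries.

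\section{Generalized Nystr\"om for matrices}\label{sec:matrix}

This section contains the matrix results on which the tensor analysis rests. Let $A\in\R^{n\times m}$, $X\in\R^{m\times r}$ and $Y\in\R^{n\times s}$, with $n\ge2$, $r\le m$ and $s=r+\ell\le n$. Let $V$ contain $r$ leading right singular vectors of $A$, and let $Q\in\R^{n\times r}$ be the orthonormal factor in a QR factorization of $AX$.

We call the sketches \emph{admissible} if $V^TX$ and $Y^TQ$ have rank $r$. We then set
\begin{equation}\label{eq:params}
\begin{aligned}
\rho&=\sqrt{1+\|V_\perp^TX\|_2^2\|(V^TX)^{-1}\|_2^2},&\qquad \nu&=\|X\|_2\|(V^TX)^{-1}\|_2,\\
\tau&=\sqrt{1+\|Y^TQ_\perp\|_2^2\|(Y^TQ)^\dagger\|_2^2},& \mu&=\|Y\|_2\|(Y^TQ)^\dagger\|_F .
\end{aligned}
\end{equation}
All four numbers are at least one. The parameters $\rho$ and $\tau$ are those of \cite{BR}, while $\mu$ and $\nu$ will only multiply rounding errors. By \cite[Theorem 9.1]{HMT},
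\begin{equation}\label{eq:hmt}
\|Q_\perp^TA\|_F^2\le\rho^2\sum_{i>r}\sigma_i(A)^2 .
\end{equation}

Put $M=Y^TAX$ and $W=Q(Y^TQ)^\dagger$, so that $WM=AX$. Projecting $AX$ onto the leading left singular vectors of $A$ gives $\sigma_r(AX)\ge\sigma_r(A)\sigma_r(V^TX)$. Hence
\begin{equation}\label{eq:sigma}
\sigma_r(M)\ge\sigma_r(Y^TQ)\,\sigma_r(A)\,\sigma_r(V^TX).
\end{equation}
The GN approximant can be written as
\begin{equation}\label{eq:gn}
AXM^\dagger Y^TA=WY^TA .
\end{equation}
Indeed, if $M$ has rank $r$, then $W=AXM^\dagger$. Otherwise \eqref{eq:sigma} gives $\sigma_r(A)=0$. Then $A=AX(V^TX)^{-1}V^T$, and both sides of \eqref{eq:gn} equal $A$.

\subsection{Perturbation of the approximant}

When $M$ is ill conditioned, a computed version of $W$ may have no correct digits. The next lemma shows that its action on $Y^TA$ is accurate nevertheless. The error in $W$ is proportional to $1/\sigma_r(M)$, but by \eqref{eq:sigma} the part of $A$ on which this error matters is proportional to $\sigma_r(M)$. The row-wise perturbation model and the splitting of $A$ at the end of the proof come from \cite{Nak}.

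\begin{lemma}\label{lem:perturb}
Let $X,Y$ be admissible with $\|X\|_2=\|Y\|_2=1$, and let $\eta>0$ and $\theta\ge0$. Suppose that
\[
[\widetilde W]_i=[AX+F]_i\,(M+E_i)_\theta^\dagger,\qquad\|F\|_F\le\eta,\quad\|E_i\|_2\le\eta,\qquad i=1,\dots,n.
\]
Set $\omega=\eta\max_i\|(M+E_i)_\theta^\dagger\|_2$ and $b=\mu(1+2\omega)$. Then
\[
\|\widetilde W\|_F\le b,\qquad\|(\widetilde W-W)Y^TA\|_F\le2b\mu\nu^2(\theta+4\eta).
\]
\end{lemma}

\begin{proof}
Write $M_i=M+E_i$, $K_i=(M_i)^\dagger_\theta$ and $\Pi_i=M_iK_i$. Then $\Pi_i$ and $K_iM_i$ are orthogonal projectors, and $\|(I-\Pi_i)M_i\|_2\le\theta$. Put $w_i=[W]_i$ and $g_i=[F]_i-w_iE_i$. Since $\|W\|_F=\mu\ge1$, we have $(\sum_i\|g_i\|_2^2)^{1/2}\le2\eta\mu$.

Let $D=\widetilde W-W$. From $[AX+F]_i=w_iM_i+g_i$ we obtain
\begin{equation}\label{eq:rows}
[\widetilde W]_i=w_i\Pi_i+g_iK_i,\qquad[D]_i=-w_i(I-\Pi_i)+g_iK_i .
\end{equation}
Thus $\|\widetilde W\|_F\le b$ and $\|D\|_F\le b$. Moreover $[D]_iM=-w_i(I-\Pi_i)M_i+g_iK_iM_i-[D]_iE_i$, so
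\begin{equation}\label{eq:DM}
\|DM\|_F\le\theta\mu+2\eta\mu+\eta b\le b(\theta+3\eta).
\end{equation}

Let $\sigma=\sigma_r(M)$. We claim that
\begin{equation}\label{eq:sD}
\sigma\|D\|_F\le b(\theta+5\eta).
\end{equation}
This is clear if $\sigma\le\theta+2\eta$. Otherwise $\sigma_r(M_i)>\max\{\theta,\sigma/2\}$, so nothing is truncated, $(I-\Pi_i)M_i=0$ and $\|K_i\|_2\le2/\sigma$. In this case $w_i=w_iMM^\dagger$, and
\[
\|MM^\dagger(I-\Pi_i)\|_2=\|(I-\Pi_i)MM^\dagger\|_2=\|(I-\Pi_i)E_iM^\dagger\|_2\le\eta/\sigma .
\]
Now \eqref{eq:rows} gives $\sigma\|D\|_F\le\eta\mu+4\eta\mu$, which proves \eqref{eq:sD}.

Finally, let $B=(V^TX)^{-1}V^T$ and $H=A(I-XB)$, so that $\|B\|_2=\nu$. Since $V^T(I-XB)=0$, we have $H=A(I-VV^T)(I-XB)$. The matrix $XB$ is a nonzero projector, and therefore $\|I-XB\|_2\le\|XB\|_2\le\nu$ \cite{Szyld}. With \eqref{eq:sigma}, this yields $\|H\|_2\le\nu\sigma_r(A)\le\mu\nu^2\sigma$. The result follows from $DY^TA=DMB+DY^TH$, \eqref{eq:DM} and \eqref{eq:sD}.
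\end{proof}

\subsection{Regularization by rounding}

Truncating at $\theta\ge\eta$ forces $\omega\le1$ in Lemma~\ref{lem:perturb}. To dispense with the truncation we need a lower bound on the smallest singular value of the computed matrix $\fl(Y^T\fl(AX))$.

We vary one entry of $Y$ and follow the rounding errors in the corresponding row of the product. Locally, each error is a periodic function of that entry. The frequencies are random because $X$ is random, and this makes any bounded number of the errors nearly independent. The first lemma describes the periodic functions.

\begin{lemma}\label{lem:stair}
Let $\phi$ be a composition of finitely many translations and maps $\rd_\Delta$, including at least one of the latter. Let $P$ be twice the largest $\Delta$ that occurs. Then
\[
\phi(z)=z+\phi(0)+Pf(z/P),
\]
where $f$ has period one, $|f|\le1$, and the variation of $f$ on $[0,1]$ is at most $2$. If $U$ is uniform on $[0,1)$, then $f(U)$ has a density bounded by $3$.
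\end{lemma}

\begin{proof}
Every map in the composition is nondecreasing. It also commutes with translation by $P$, because $P$ is an even multiple of each $\Delta$. Hence $f(x)=(\phi(Px)-\phi(0))/P-x$ is periodic. On $[0,1]$ it is the difference of two nondecreasing functions with values in $[0,1]$.

As $z$ ranges over $[0,P]$, the output of the coarsest rounding increases by $P$ through multiples of $P/2$, so it takes at most three values. Thus $[0,1]$ splits into at most three intervals, on each of which $f$ is affine with slope $-1$. This bounds the density.
\end{proof}

The \emph{discrepancy} of a random vector $x\in[0,1)^j$ is the supremum of $|\PP\{x\in I\}-\mathrm{vol}(I)|$ over products of intervals $I$. The next lemma turns small discrepancy into anticoncentration. Its proof compares moments through a band-limited test function, a standard device in the study of limited independence \cite{KNW}.

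\begin{lemma}\label{lem:anti}
Let $0<p\le1$ and $q=2\lceil60/p^2\rceil$, and let $f_1,\dots,f_r$ be as in Lemma~\ref{lem:stair}. Let $x\in[0,1)^r$ be a random vector such that any set of at most $q$ of its coordinates has discrepancy at most $\xi=p\,(p/(8\sqrt r))^q$. Then, for every unit vector $w\in\R^r$ and every $\beta\in\R$,
\[
\PP\Big\{\Big|\beta+\sum_jw_jf_j(x_j)\Big|\le p\Big\}\le24p .
\]
\end{lemma}

\begin{proof}
Let $g_j=f_j-\int_0^1f_j$, and absorb the means into $\beta$. Put $S=\sum_jw_jg_j(x_j)$ and $S_0=\sum_jw_jg_j(U_j)$, with independent uniform $U_j$.

If independent variables have densities bounded by $K$, then a linear combination with a unit coefficient vector has density at most $\sqrt2K$ \cite[Theorem 1.2]{RV}. So the density of $S_0$ is at most $3\sqrt2$. Hoeffding's inequality gives $\PP\{|S_0|>z\}\le2e^{-z^2/2}$, and hence $\E S_0^q\le2\cdot2^{q/2}(q/2)!\le2q^{q/2}$.

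By the Jordan decomposition, a function $g$ on $[0,1)$ is a signed mixture of indicators of intervals, of total mass at most $\sup|g|+\mathrm{Var}(g)$, where $\mathrm{Var}$ is the total variation. This norm is submultiplicative, and it is at most $4$ for each $g_j$. Expanding the powers and using $\|w\|_1\le\sqrt r$, we obtain
\[
|\E S^i-\E S_0^i|\le(4\sqrt r)^i\xi,\qquad1\le i\le q .
\]

Let $\Phi(z)=(\sin z/z)^2$. It has integral $\pi$ and exceeds $0.7$ on $[-1,1]$. It is the characteristic function of a variable with values in $[-2,2]$, so $|\Phi^{(i)}|\le2^i$. Taylor expansion at $\beta/p$, with remainder of order $q$, gives
\begin{align*}
\E\,\Phi\Big(\frac{\beta+S}p\Big)
&\le\E\,\Phi\Big(\frac{\beta+S_0}p\Big)+\xi\sum_{i=1}^q\frac{(8\sqrt r/p)^i}{i!}+2\frac{(2/p)^q}{q!}\E S_0^q\\
&\le3\sqrt2\pi p+2p+4\Big(\frac{2e}{p\sqrt q}\Big)^q\le16.4\,p .
\end{align*}
In the last step we used $p\sqrt q\ge4e$ and $4\cdot2^{-q}\le p$. Dividing by $0.7$ proves the claim.
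\end{proof}

We can now treat one row of the computed product. In the rest of this section, $N$ is any number with $N\ge\max\{n,m\}$.

\begin{lemma}\label{lem:row}
Let $p,q$ be as in Lemma~\ref{lem:anti}, let $\Theta\ge100N^2/p$ be a power of two, and let $u\le\Theta^{-40q^2}$. Suppose that $C\in\F^{n\times r}$ satisfies $\|C\|_F\le\Theta$ and has a row $h=[C]_a$ with the following properties:
\begin{itemize}
\item[(i)] $|h_j|\ge1/\Theta$ for every $j$;
\item[(ii)] $\dist(hz,\mathbb Z)\ge u^{1/8}$ for every nonzero $z\in\mathbb Z^r$ with at most $q$ nonzero entries and $\|z\|_\infty\le\Theta^{4q}$.
\end{itemize}
Let $y$ be a rounded Gaussian vector, and let $\psi=\fl(y^TC)$ be the computed product. Then $\PP\{|\psi v|\le u\Theta^{-3}\}\le50p$ for every unit vector $v$.
\end{lemma}

\begin{proof}
\emph{Regular vectors.} In the summation tree of $\psi_j$, consider the path from the term $y_ah_j$ to the root. Each node on it corresponds to an exact partial sum $\sum_{l\in I}y_lC_{lj}$ with $a\in I$. We call these \emph{path sums}; there are at most $nr$ in total. When $\|y\|_2\le2\Theta$, the value at a node differs from its path sum by at most $u\Theta^3$, both before and after rounding.

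Call $y$ \emph{regular} if $\|y\|_2\le\Theta$, $|y_a|\ge1/\Theta$, all entries of $y^TC$ have modulus at least $\Theta^{-2}$, and all path sums are at distance at least $\sqrt u$ from $\Gamma=\{0\}\cup\{\pm2^j:j\in\mathbb Z\}$.

Write $y=\fl(y^0)$. The path sums of $y^0$ are Gaussian, with standard deviation at least $1/\Theta$ by (i). Outside an event of probability $4n/\Theta^2$ we have $\|y^0\|_2\le\Theta/2$. They then lie in $[-\Theta^2,\Theta^2]$ and are within $u\Theta^2$ of the path sums of $y$. In this interval, the points within $2\sqrt u$ of $\Gamma$ have measure at most $8\sqrt u\log_2(1/u)$. Therefore
\[
\PP\{y\text{ is not regular}\}\le\frac{4n}{\Theta^2}+\frac2\Theta+\frac{2r}\Theta+8nr\Theta\sqrt u\log_2\frac1u\le p .
\]

Suppose first that $|hv|\ge\sqrt u$. Then $(y^0)^TCv$ is Gaussian with standard deviation at least $\sqrt u$, and for regular $y$ it is within $u\Theta^4/2$ of $\psi v$. The probability in the statement is at most $p+\Theta^4\sqrt u\le2p$. From now on, assume that $|hv|<\sqrt u$.

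\emph{Restriction to a progression.} Let $L$ be the power of two with $u^{-1/4}\le L<2u^{-1/4}$. Divide the $1/(2u)$ floating point numbers of each binade into blocks of $L$ consecutive numbers. A \emph{cell} is specified by the entries $y_l$, $l\ne a$, and by the block containing $y_a$. It suffices to bound the conditional probability by $48p$ on each cell that contains a regular vector.

On such a cell, $y_a=y_*+k\Delta$ with $0\le k<L$ and $u/\Theta\le\Delta\le2u\Theta$. The intervals that round to these $L$ numbers have lengths between $3\Delta/4$ and $\Delta$. The Gaussian density varies across them by a factor at most $\exp(2\Theta L\Delta)\le3/2$. So every $k$ has conditional probability at most $2/L$, and it suffices to prove the bound $24p$ for uniform $k$.

Within the cell each path sum varies by at most $L\Delta\Theta\le4\Theta^2u^{3/4}$, and $4\Theta^2u^{3/4}+u\Theta^3<\sqrt u$. Hence the argument of each rounding on the path stays in one binade. The other operand of each sum on the path does not depend on $y_a$. By \eqref{eq:binade}, $\psi_j=\phi_j(y_ah_j)$ throughout the cell, with $\phi_j$ as in Lemma~\ref{lem:stair}.

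All arguments of these roundings have modulus at most $2\Theta^2$, and the one at the root has modulus at least $\Theta^{-2}/2$. The associated periods therefore satisfy $u\Theta^{-2}\le P_j\le u\Theta^3$. For a number $\beta$ independent of $k$,
\[
\psi v=\beta+k\Delta\,hv+\sum_jv_jP_jf_j(x_j),\qquad x_j=\frac{(y_*+k\Delta)h_j}{P_j}\bmod1 .
\]
The middle term has modulus at most $4\Theta u^{5/4}\le u\Theta^{-3}$. Let $\zeta\ge u\Theta^{-2}$ be the Euclidean norm of $(v_jP_j)_j$, and put $w_j=v_jP_j/\zeta$. Then $|\psi v|\le u\Theta^{-3}$ implies
\[
\Big|\beta/\zeta+\sum_jw_jf_j(x_j)\Big|\le2/\Theta\le p .
\]
It remains to verify the hypothesis of Lemma~\ref{lem:anti}.

\emph{Discrepancy.} Fix at most $q$ coordinates of $x$, and let $J=\Theta^{3q}$. By the Erd\H os--Tur\'an--Koksma inequality \cite[Theorem 1.21]{DT}, their discrepancy is at most
\[
\Big(\frac32\Big)^q\Big(\frac2J+\sum_{0<\|z'\|_\infty\le J}\big|\E\,e^{2\pi\mathrm i\,x^Tz'}\big|\Big),
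\]
where $z'$ runs over integer vectors supported on those coordinates. Each expectation is the average of a geometric progression with ratio $e^{2\pi\mathrm i\alpha}$, where $\alpha=\sum_jz'_jh_j\Delta/P_j$. Its modulus is at most $1/(2L\,\dist(\alpha,\mathbb Z))$.

The ratios $\Delta/P_j$ are powers of two between $\Theta^{-4}$ and $\Theta^4$. Thus $\Theta^4\alpha=hz$ for an integer vector $z$ with the same support as $z'$ and $\|z\|_\infty\le J\Theta^8\le\Theta^{4q}$. By (ii), $\dist(\alpha,\mathbb Z)\ge u^{1/8}\Theta^{-4}$. Since $u^{1/8}\le\Theta^{-5q^2}$, the discrepancy is at most
\[
(3/2)^q\big(2\Theta^{-3q}+(3\Theta^{3q})^q\Theta^4u^{1/8}\big)\le\Theta^{-q-1}\le p\,\big(p/(8\sqrt r)\big)^q .\qedhere
\]
\end{proof}

To pass from one vector $v$ to all of them, we use the counting argument for support constraints of Calafiore and Campi \cite{CC}.

\begin{theorem}[Regularization by rounding]\label{thm:round}
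Let $0<\delta\le1/2$. There is $u_0>0$, depending only on $N,r,\ell,\delta$, such that the following holds for $u\le u_0$. If $A\in\F^{n\times m}$ is nonzero and $X,Y$ are independent rounded Gaussian matrices, then with probability at least $1-\delta$,
\[
\sigma_r\big(\fl(Y^T\fl(AX))\big)\ge(\delta/N)^c\,u\,\|A\|_F .
\]
If $\ell\ge\max\{r/2,\log(1/\delta)\}$, one can take $u_0=(\delta/N)^{c}$.
\end{theorem}

\begin{proof}
Set
\[
p=\frac{\ell+1}{50es}\Big(\frac\delta{2r}\Big)^{1/(\ell+1)} ,
\]
and let $q$ be as in Lemma~\ref{lem:anti}. Let $\Theta$ be the smallest power of two with $\Theta\ge100N^2/(p\delta)$, and put $u_0=\Theta^{-40q^2}$. Since $p\ge\delta/(300N^2)$, we have $\Theta\le(N/\delta)^c$. Under the additional assumption on $\ell$, the number $p$ is bounded below by an absolute constant. Then $q$ is bounded, and $u_0\ge(\delta/N)^c$.

Scaling by a power of two commutes with rounding. We may thus assume that the row $[A]_a$ of largest norm has norm in $[1,2)$, so that $\|A\|_F\le2\sqrt N$. Write $X=\fl(X^0)$ and $C=\fl(AX)$. We first check the hypotheses of Lemma~\ref{lem:row}.

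By Markov's inequality, $\|X^0\|_F\le2N/\sqrt\delta$ with probability at least $1-\delta/4$. In that case $\|C-AX^0\|_F\le u\Theta^2$ and $\|C\|_F\le\Theta$. The entries of $h^0=[AX^0]_a$ are independent Gaussians of variance at least one. They all have modulus at least $2/\Theta$ except with probability $2r/\Theta$, and this gives (i).

For a nonzero integer vector $z$, the variable $h^0z$ is Gaussian with variance at least one. Its density modulo one is at most $1+(2\pi)^{-1/2}<3/2$, so $\PP\{\dist(h^0z,\mathbb Z)<2u^{1/8}\}\le6u^{1/8}$. Condition (ii) involves at most $(3r\Theta^{4q})^q\le\Theta^{4q^2+q}$ vectors, and each satisfies $|([C]_a-h^0)z|\le u^{1/8}$. A union bound gives (ii) except with probability $1/\Theta$. Altogether, $C$ satisfies the hypotheses with probability at least $1-\delta/2$.

Fix such a $C$. The rows $\psi^{(1)},\dots,\psi^{(s)}$ of $\widetilde M=\fl(Y^TC)$ are now independent. For $1\le j\le r$ and $I\subseteq\{1,\dots,s\}$, consider the polyhedron
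\[
K_{j,I}=\{v\in\R^r:\ v_j=1,\ |\psi^{(i)}v|\le u\Theta^{-3}\text{ for all }i\in I\}.
\]
When it is nonempty, let $v_{j,I}$ be its point of least Euclidean norm.

If $\sigma_r(\widetilde M)\le u\Theta^{-3}/\sqrt r$, then $K_{j,\{1,\dots,s\}}$ is nonempty for some $j$. Its point of least norm solves a strictly convex problem in $r-1$ variables with linear constraints. By Carath\'eodory's theorem for cones, the optimality conditions hold with at most $r-1$ nonzero multipliers. Hence this point equals $v_{j,I}$ for some $I$ with $|I|=r-1$.

For fixed $j$ and $I$, the vector $v_{j,I}$ has norm at least one and is independent of the other $\ell+1$ rows. By Lemma~\ref{lem:row}, it satisfies all their constraints with probability at most $(50p)^{\ell+1}$. Therefore
\[
\PP\Big\{\sigma_r(\widetilde M)\le\frac{u}{\Theta^3\sqrt r}\Big\}\le r\binom s{\ell+1}(50p)^{\ell+1}\le r\Big(\frac{50eps}{\ell+1}\Big)^{\ell+1}=\frac\delta2 .
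\]
The theorem follows from $\|A\|_F\le2\sqrt N$ and $\Theta\le(N/\delta)^c$.
\end{proof}

\section{Multilinear Nystr\"om}

Let $X_k\in\R^{N/n_k\times r_k}$ and $Y_k\in\R^{n_k\times(r_k+\ell_k)}$ be admissible sketches for $\A_k$, for $k=1,\dots,d$. We attach the index $k$ to the objects of Section~\ref{sec:matrix} built from $\A_k,X_k,Y_k$, and from now on $\rho=\max_k\rho_k$ and $\tau=\max_k\tau_k$. The MLN approximant \cite{BR} is
\[
\widehat\A=\mathcal G\times_{k=1}^d\A_kX_kM_k^\dagger,\qquad\mathcal G=\A\times_{k=1}^dY_k^T,\qquad M_k=Y_k^T\A_kX_k .
\]
Applying \eqref{eq:gn} one mode at a time gives
\begin{equation}\label{eq:proj}
\widehat\A=\A\times_{k=1}^d\mathcal P_k,\qquad\mathcal P_k=W_kY_k^T=Q_k(Y_k^TQ_k)^\dagger Y_k^T .
\end{equation}
We recall the algorithm of Bucci and Robol, with the order of the products made explicit.

\medskip
\noindent\textbf{Algorithm 1 (MLN).}
\begin{enumerate}
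\item \emph{Sketching.} Compute $C_k=\A_kX_k$ and $M_k=Y_k^TC_k$ for all $k$. Compute $\mathcal G$ by successive mode products.
\item \emph{Recovery.} Compute unpivoted Householder QR factorizations $M_k=Z_kR_k$. Return the core $\mathcal G\times_{k=1}^dZ_k^T$ and the factors $C_kR_k^{-1}$, obtained by substitution.
\end{enumerate}

In SMLN, the QR factorization is replaced by a backward stable SVD, from which the singular values not exceeding a threshold are removed. If the retained part is $Z_k\Sigma_kS_k^T$, the factor is computed as $(C_kS_k)\Sigma_k^{-1}$.

For both methods, $\widetilde\A$ denotes the tensor represented by the computed core and factors. The following definition collects their rounding errors. Let $\alpha_k=\|\A\|_F\|X_k\|_2\|Y_k\|_2$.

\begin{definition}\label{def:eval}
A tensor $\widetilde\A$ is an \emph{$(\eta,\theta)$-evaluation} of MLN if
\[
\widetilde\A=(\mathcal G+\mathcal F)\times_{k=1}^d\widetilde W_k,\qquad[\widetilde W_k]_i=[\A_kX_k+F_k]_i\,(M_k+E_{ki})^\dagger_{\theta\alpha_k},
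\]
where $\|\mathcal F\|_F\le\eta\|\A\|_F\prod_k\|Y_k\|_2$, $\|F_k\|_F\le\eta\|\A\|_F\|X_k\|_2$ and $\|E_{ki}\|_2\le\eta\alpha_k$. We then put $\omega_k=\eta\alpha_k\max_i\|(M_k+E_{ki})^\dagger_{\theta\alpha_k}\|_2$.
\end{definition}

\begin{lemma}\label{lem:impl}
Let the data be in $\F$. Suppose that the sketching runs with unit roundoff $u\le N^{-c}$ and the recovery with unit roundoff $u'\le u$. Then the following hold with $\eta=N^cu$.
\begin{itemize}
\item[(a)] SMLN with thresholds $\theta\alpha_k$ returns an $(\eta,\theta)$-evaluation.
\item[(b)] In Algorithm 1, the singular values of the computed $R_k$ are within $N^cu'\alpha_k$ of those of the computed sketch $\widetilde M_k$. If these triangular factors are nonsingular, the output is an $(\eta,0)$-evaluation with $\|M_k+E_{ki}-\widetilde M_k\|_2\le N^cu'\alpha_k$.
\end{itemize}
\end{lemma}

\begin{proof}
A computed product $BB'$ has error at most $2Nu\|B\|_F\|B'\|_F\le2N^{3/2}u\|B\|_2\|B'\|_F$. Since $d\le N$, the errors in the computed sketches $\widetilde C_k$, $\widetilde M_k$ and $\widetilde{\mathcal G}$ have the sizes allowed by Definition~\ref{def:eval}.

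For (b), Householder QR gives $\widetilde M_k+\Delta_k=Z_k\widetilde R_k$ with $\|\Delta_k\|_2\le N^cu'\alpha_k$. Here $Z_k$ has exactly orthonormal columns and is within $N^cu'$ of its computed version \cite[Section 19.3]{Hig}. The $i$th row of the computed factor $\widetilde U_k$ is $[\widetilde C_k]_i(\widetilde R_k+\Delta_{ki})^{-1}$, with $|\Delta_{ki}|\le2r_ku'|\widetilde R_k|$ \cite[Theorem 8.5]{Hig}. So $\widetilde W_k=\widetilde U_kZ_k^T$ has the required form, with $M_k+E_{ki}=Z_k(\widetilde R_k+\Delta_{ki})$.

The computed core is $\mathcal G\times_{k=1}^dZ_k^T+\mathcal F'$, where $\mathcal F'$ obeys the bound required of $\mathcal F$. It equals $(\mathcal G+\mathcal F)\times_{k=1}^dZ_k^T$ for $\mathcal F=\mathcal F'\times_{k=1}^dZ_k$, which has the same norm as $\mathcal F'$.

For (a), backward stability means that the computed singular values are those of a matrix $\widetilde M_k+\Delta_k$ as above, and that the computed singular vectors are within $N^cu'$ of exact singular vectors of that matrix. Let $Z_k\Sigma_kS_k^T$ be its retained part. The computed factor is $\widetilde U_k=(\widetilde C_kS_k+\Delta'_k)\Sigma_k^{-1}$ with $\|\Delta_k'\|_F\le N^cu'\|\widetilde C_k\|_F$. Hence $\widetilde U_kZ_k^T=(\widetilde C_k+\Delta'_kS_k^T)(\widetilde M_k+\Delta_k)^\dagger_{\theta\alpha_k}$. The core is handled as before.
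\end{proof}

\section{Properties of MLN}

We first determine the worst-case error in exact arithmetic, and then transfer the bound to the computed approximants.

\subsection{Accuracy of MLN}

Put $t=\sqrt{\tau^2-1}$. For $\tau>1$, let $\lambda$ be the solution in $(1,\infty)$ of
\begin{equation}\label{eq:secular}
\sum_{j=1}^d\binom dj\frac{t^{2j}}{j\lambda-1}=1 .
\end{equation}
It exists and is unique, since the left-hand side decreases from $+\infty$ to $0$. For $\tau=1$, let $\lambda=1$. We define
\[
\kappa_d(\tau)=\sqrt{d\lambda}.
\]

The proof of \eqref{eq:old} applies the projectors one at a time and uses the triangle inequality at each step. We treat all modes at once, by an orthogonal decomposition into $2^d$ parts that is also used in \cite{Sun}.

\begin{lemma}\label{lem:blocks}
For admissible sketches, $\|\A-\widehat\A\|_F^2\le\lambda\sum_{k=1}^d\|Q_{k\perp}^T\A_k\|_F^2$.
\end{lemma}

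\begin{proof}
Let $\Pi_k=Q_kQ_k^T$. For $S\subseteq\{1,\dots,d\}$, let $\A^S$ be obtained from $\A$ by applying $I-\Pi_k$ in the modes $k\in S$ and $\Pi_k$ in the others. Put $a_S=\|\A^S\|_F$. These tensors are mutually orthogonal and sum to $\A$. Since $\|Q_{k\perp}^T\A_k\|_F^2=\sum_{S\ni k}a_S^2$, the right-hand side of the claim is $\lambda\sum_S|S|a_S^2$.

By \eqref{eq:params} and \eqref{eq:proj}, $\mathcal P_k\Pi_k=\Pi_k$ and $\|\mathcal P_k(I-\Pi_k)\|_2\le t$. Hence the projectors leave $\A^\emptyset$ unchanged. They map $\A^S$ to a tensor of norm at most $t^{|S|}a_S$, whose mode-$k$ fibers lie in the range of $Q_k$ for every $k$. Such a tensor is orthogonal to all $\A^{S'}$ with $S'\ne\emptyset$. Therefore
\begin{equation}\label{eq:blocks}
\|\A-\widehat\A\|_F^2\le\sum_{S\ne\emptyset}a_S^2+\Big(\sum_{S\ne\emptyset}t^{|S|}a_S\Big)^2 .
\end{equation}
If $t=0$, this proves the claim. Otherwise, the Cauchy--Schwarz inequality and \eqref{eq:secular} give
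\begin{equation}\label{eq:cs}
\Big(\sum_{S\ne\emptyset}t^{|S|}a_S\Big)^2\le\sum_{S\ne\emptyset}\frac{t^{2|S|}}{|S|\lambda-1}\cdot\sum_{S\ne\emptyset}(|S|\lambda-1)a_S^2=\sum_{S\ne\emptyset}(|S|\lambda-1)a_S^2 .
\end{equation}
Substituting into \eqref{eq:blocks} completes the proof.
\end{proof}

\begin{theorem}[Sharp deterministic bound]\label{thm:accuracy}
Let $\A\in\mathcal T_\varepsilon(r_1,\dots,r_d)$, and let the sketches be admissible. Then
\[
\|\A-\widehat\A\|_F\le\kappa_d(\tau)\,\rho\,\varepsilon .
\]
The constant satisfies $\kappa_d(\tau)\le\sqrt d\,\tau^d$ and
\begin{equation}\label{eq:kappa}
1\le\kappa_d(\tau)^2-d\sum_{j=1}^d\frac{\tau^{2j}-1}j\le d .
\end{equation}
In particular, $\kappa_d(\tau)\sim\tau^{d+1}/\sqrt{\tau^2-1}$ as $d\to\infty$ with $\tau>1$ fixed.
\end{theorem}

\begin{proof}
Each $\A_k$ is within $\varepsilon$ of a matrix of rank at most $r_k$. So \eqref{eq:hmt} gives $\|Q_{k\perp}^T\A_k\|_F\le\rho\varepsilon$, and the error bound follows from Lemma~\ref{lem:blocks}.

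The estimates for $\kappa_d$ are clear if $\tau=1$, so let $\tau>1$. Integrating the identity $((1+x)^d-1)/x=\sum_{j=1}^d(1+x)^{j-1}$ over $[0,t^2]$ gives
\[
h:=\sum_{j=1}^d\binom dj\frac{t^{2j}}j=\sum_{j=1}^d\frac{\tau^{2j}-1}j .
\]
Since $j(\lambda-1)\le j\lambda-1\le j(\lambda-1/d)$, equation \eqref{eq:secular} yields $h+1/d\le\lambda\le h+1$. This is \eqref{eq:kappa}. The first expression for $h$ shows that $h+1\le\tau^{2d}$, and the second that $dh\sim\tau^{2d}/(1-\tau^{-2})$.
\end{proof}

For example, with $d=4$ and $\tau=2$ the factor in \eqref{eq:old} is $80$, while $19.5<\kappa_4(2)<19.7$.

\subsection{Optimality of MLN}

To show that $\kappa_d(\tau)$ cannot be reduced, we construct two distant tensors with the same sketches, as is customary in optimal recovery \cite{Binev}. The rank-one term of weight slightly above one in the construction follows the idea used by Fahrbach and Ghadiri \cite{FG} for the HOSVD, which corresponds to $\rho=\tau=1$.

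\begin{theorem}[Lower bound for every recovery algorithm]\label{thm:optimal}
Let $d\ge3$, $r\ge3$, $\ell\ge0$, $n>r+\ell$, $\tau\ge1$ and $K<\kappa_d(\tau)$. There are $\varepsilon>0$, two tensors $\A^+,\A^-\in\mathcal T_\varepsilon(r,\dots,r)$ of size $n\times\dots\times n$, and matrices $X_k,Y_k$ with $r$ and $r+\ell$ columns, such that:
\begin{itemize}
\item[(a)] for both tensors the sketches are admissible and $\tau_k=\tau$ for all $k$;
\item[(b)] the two tensors have the same $C_k$, $M_k$ and $\mathcal G$;
\item[(c)] every tensor $\mathcal Z$ satisfies $\|\A-\mathcal Z\|_F>K\rho\varepsilon$ for at least one $\A\in\{\A^+,\A^-\}$.
\end{itemize}
\end{theorem}

\begin{proof}
For nonempty $S$, choose $a_S$ proportional to $t^{|S|}/(|S|\lambda-1)$, normalized by $\sum_S|S|a_S^2=d$. If $t=0$, take instead $a_S=1$ for singletons and $a_S=0$ otherwise. By symmetry, $\sum_{S\ni k}a_S^2=1$ for each $k$. Put $\gamma=\sum_{S\ne\emptyset}t^{|S|}a_S$. The two ends of \eqref{eq:cs} are equal for this choice, so $\sum_Sa_S^2+\gamma^2=d\lambda$.

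Let $e_0,\dots,e_{n-1}$ be the canonical basis of $\R^n$. Let $\mathcal E_S$ be the outer product with $e_0$ in the modes of $S$ and $e_1$ in the other modes. For $\Lambda>\varepsilon>1$, define $\A^\pm=\mathcal B\pm\mathcal D$, where
\begin{align*}
\mathcal B&=\Lambda\sum_{k=1}^de_2^{\otimes(k-1)}\otimes e_1\otimes e_2^{\otimes(d-k)}+\varepsilon\,e_3^{\otimes d}+\Lambda\sum_{i=4}^re_i^{\otimes d},\\
\mathcal D&=\sum_{S\ne\emptyset}a_S\mathcal E_S-\gamma\,\mathcal E_\emptyset .
\end{align*}
Then $\|\mathcal D\|_F=\kappa_d(\tau)$. After $\varepsilon e_3^{\otimes d}$ is removed, only the $r$ vectors $e_0,e_1,e_2,e_4,\dots,e_r$ occur in each mode. Hence $\A^\pm\in\mathcal T_\varepsilon(r,\dots,r)$.

The nonzero rows of $\mathcal B_k$ are those indexed by $1,\dots,r$, and they have disjoint supports. Let the columns of $X_k$ be these rows, normalized, and let
\[
Y_k=[\,e_1+te_0,\ e_2,\ \dots,\ e_r,\ te_{r+1},\ \dots,\ te_{r+\ell}\,].
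\]
The rows of $\mathcal D_k$ are supported on $\{0,1\}^{d-1}$. Because $d\ge3$, every multi-index in the support of a row of $\mathcal B_k$ contains an index larger than one. Thus $\mathcal D_kX_k=0$, and we may take $Q_k=[e_1,\dots,e_r]$ for both tensors. It follows that $\|(Y_k^TQ_k)^\dagger\|_2=1$ and $\|Y_k^TQ_{k\perp}\|_2=t$, so $\tau_k=\tau$. Since $Y_k^Te_0=tY_k^Te_1$, the choice of $\gamma$ gives $\mathcal D\times_{k=1}^dY_k^T=0$. This proves (b).

We next determine $\rho_k$. Rows $2,\dots,r$ of $\A_k^\pm$ have norms at least $\varepsilon>1$, and each is orthogonal to all other rows. Row $0$ has norm one. Row $1$ is $\Lambda e_2^{\otimes(d-1)}$ plus an orthogonal vector independent of $\Lambda$. The block formed by rows $0$ and $1$ therefore has one singular value at least $\Lambda$ and one at most $1$. Its leading right singular vector tends to $e_2^{\otimes(d-1)}$, up to sign, as $\Lambda\to\infty$.

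Consequently $V_kV_k^T\to X_kX_k^T$. So the sketches are admissible for large $\Lambda$, which completes (a), and $\rho\to1$. Choose $\varepsilon$ close to one and $\Lambda$ large, so that $K\rho\varepsilon<\kappa_d(\tau)$ for both tensors. Since $\|\A^+-\A^-\|_F=2\kappa_d(\tau)$, the triangle inequality gives (c).
\end{proof}

\begin{remark}
For $d\ge3$, Theorems~\ref{thm:accuracy} and \ref{thm:optimal} identify $\kappa_d(\tau)$ as the smallest $K$ for which a bound $K\rho\varepsilon$ can hold in general. The extremal examples have $\rho\to1$, and we do not claim equality for each fixed $\rho>1$.

The error of MLN can, however, grow linearly in $\rho$. Take $r=1$, $\sigma>1$, $\A=\sigma e_1^{\otimes d}+e_0^{\otimes d}$, $X_k=e_1^{\otimes(d-1)}+\sigma t\,e_0^{\otimes(d-1)}$ and $Y_k=e_1$. Then $\varepsilon=1$, $\rho^2=1+\sigma^2t^2$ and $\widehat\A=\sigma(e_1+te_0)^{\otimes d}$. The error is at least $\sqrt{\rho^2-1}\,\tau^{d-1}-1$.
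\end{remark}

\subsection{Stability of SMLN}

The stability analysis of \cite{BR} repeats the accuracy argument with the computed projectors, whose norms then multiply the approximation error. We compare the computed tensor directly with $\widehat\A$, so that these norms multiply only the rounding errors.

\begin{theorem}[Forward stability]\label{thm:forward}
For admissible sketches, every $(\eta,\theta)$-evaluation of MLN satisfies
\begin{equation}\label{eq:forward}
\|\widetilde\A-\widehat\A\|_F\le(\theta+4\eta)\Big(1+2\sum_{k=1}^d\mu_k\nu_k^2\Big)\prod_{k=1}^d\mu_k(1+2\omega_k)\;\|\A\|_F .
\end{equation}
In particular, let $\A\in\mathcal T_\varepsilon(r_1,\dots,r_d)$, and run SMLN as in Lemma~\ref{lem:impl} with $\theta=\eta=N^cu$. Then
\[
\|\A-\widetilde\A\|_F\le\kappa_d(\tau)\rho\varepsilon+5\eta\Big(1+2\sum_{k=1}^d\mu_k\nu_k^2\Big)\prod_{k=1}^d(3\mu_k)\;\|\A\|_F .
\]
\end{theorem}

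\begin{proof}
Definition~\ref{def:eval} and \eqref{eq:forward} are invariant under rescaling, so assume that $\|\A\|_F=\|X_k\|_2=\|Y_k\|_2=1$. Put $\widetilde{\mathcal P}_k=\widetilde W_kY_k^T$ and $b_k=\mu_k(1+2\omega_k)$. By \eqref{eq:proj},
\[
\widetilde\A-\widehat\A=\mathcal F\times_{k=1}^d\widetilde W_k+\sum_{k=1}^d\big(\A\times_k(\widetilde{\mathcal P}_k-\mathcal P_k)\big)\times_{j<k}\widetilde{\mathcal P}_j\times_{j>k}\mathcal P_j .
\]
By Lemma~\ref{lem:perturb}, the spectral norms of $\widetilde W_j$, $\widetilde{\mathcal P}_j$ and $\mathcal P_j$ are at most $b_j$, and
\[
\|\A\times_k(\widetilde{\mathcal P}_k-\mathcal P_k)\|_F\le2b_k\mu_k\nu_k^2(\theta+4\eta).
\]
Together with $\|\mathcal F\|_F\le\eta$, this gives \eqref{eq:forward}. When $\theta=\eta$ we have $\omega_k\le1$, and the second claim follows from Lemma~\ref{lem:impl}(a) and Theorem~\ref{thm:accuracy}.
\end{proof}

The theorem needs neither Gaussian sketches nor full rank of $\A_kX_k$. It also covers plain MLN in one precision when $\sigma_{r_k}(\A_k)\ge2\eta\mu_k\nu_k\|\A\|_F$ for all $k$. Indeed, \eqref{eq:sigma} then gives $\sigma_{r_k}(M_k)\ge2\eta\alpha_k$, so that $\omega_k\le1$.

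\subsection{Stability of MLN}

We finally remove both the truncation and the assumption on the singular values. This cannot be done from the standard error model alone. That model allows all rounding errors to vanish, and then $R_k$ is singular whenever $\A_k$ has rank less than $r_k$. Theorem~\ref{thm:round} supplies the missing information about the actual arithmetic.

\begin{theorem}[Stability without truncation]\label{thm:plain}
Let $0<\delta\le1/2$. There is $u_0>0$, depending only on $\delta$ and on the dimensions $n_k,r_k,\ell_k$, such that the following holds for $u\le u_0$.

Let $\A\ne0$ have entries in $\F$, and let $X_k,Y_k$ be independent rounded Gaussian matrices. Run Algorithm 1 with unit roundoff $u$ in the sketching and at most $u^2$ in the recovery. With probability at least $1-\delta$, the sketches are admissible, the algorithm does not break down, and
\[
\|\widetilde\A-\widehat\A\|_F\le(N/\delta)^{cd}\,u\,\|\A\|_F .
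\]
On this event, if $\A\in\mathcal T_\varepsilon(r_1,\dots,r_d)$, then
\[
\|\A-\widetilde\A\|_F\le\kappa_d(\tau)\rho\varepsilon+(N/\delta)^{cd}\,u\,\|\A\|_F .
\]
If $\ell_k\ge\max\{r_k/2,\log(2d/\delta)\}$ for all $k$, one can take $u_0=(\delta/N)^c$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:round} to each $\A_k$, with failure probability $\delta/(2d)$. Since $d\le N$, with probability at least $1-\delta/2$ we have
\begin{equation}\label{eq:floor}
\sigma_{r_k}(\widetilde M_k)\ge(\delta/N)^cu\|\A\|_F,\qquad k=1,\dots,d.
\end{equation}
All further restrictions on $u$ in this proof are of the form $u\le(\delta/N)^c$.

Write $X_k=\fl(X_k^0)$ and $Y_k=\fl(Y_k^0)$. The matrix $V_k^TX_k^0$ is standard Gaussian. So is $(Y_k^0)^TQ_k$, because $Q_k$ is independent of $Y_k^0$. An $r\times r$ standard Gaussian matrix $G$ satisfies $\PP\{\sigma_r(G)\le x\}\le2.35\,x\sqrt r$ \cite[Theorem 3.3]{SST}, and adding rows cannot decrease $\sigma_r$. Markov's inequality bounds $\|X_k^0\|_F$ and $\|Y_k^0\|_F$, and rounding changes these matrices by a relative amount at most $u$. Hence, with probability at least $1-\delta/2$, the sketches are admissible and
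\[
\|X_k\|_2,\ \|Y_k\|_2,\ \mu_k,\ \nu_k\le(N/\delta)^c,\qquad k=1,\dots,d.
\]

On both events, the perturbations of size $N^cu^2\alpha_k$ in Lemma~\ref{lem:impl}(b) are less than half the lower bound \eqref{eq:floor}. The computed triangular factors are therefore nonsingular, and $\widetilde\A$ is an $(N^cu,0)$-evaluation with
\[
\omega_k\le\frac{2N^cu\,\alpha_k}{\sigma_{r_k}(\widetilde M_k)}\le(N/\delta)^c .
\]
Theorems~\ref{thm:forward} and \ref{thm:accuracy} give the two inequalities.
\end{proof}

\begin{remark}
The proofs apply unchanged when only one mode of a matrix is projected. So the plain GN formula $((AX)R^{-1})(Z^T(Y^TA))$, with $Y^T(AX)=ZR$, is computed with error at most $(N/\delta)^cu\|A\|_F$ under the same assumptions.

Also, the precision $u^2$ was used only to make the recovery errors smaller than \eqref{eq:floor}. It is enough for the recovery to carry $O(\log(N/\delta))$ more bits than the sketching.
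\end{remark}

\section{Conclusions}

For $d\ge3$, the best constant in the deterministic error bound for MLN is $\kappa_d(\tau)$. Its exponential growth in $d$ reflects information lost in the sketches, and no other recovery procedure avoids it. The same constant holds for SMLN in floating point arithmetic, because the computed tensor stays close to the exact MLN approximant however ill conditioned the matrices $Y_k^T\A_kX_k$ are. For Gaussian sketches the truncation can be omitted, since rounding to nearest already bounds the smallest singular values of these matrices from below.

This last result has two limitations. First, the exponent in the condition $u\le(\delta/N)^c$ produced by our proof is very large. Theorem~\ref{thm:plain} thus establishes stability with polynomial dependence on the dimensions for fixed $d$, but gives no numerical guarantee for IEEE single or double precision. Second, the recovery must be more accurate than the sketching. We have not settled the stability of plain MLN on numerically rank-deficient tensors when both phases use the same precision. That would require a similar analysis of the rounding errors inside the QR factorization.

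\end{document}
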